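# Portfolio Optimization with Fully Invested Long and Short Positions

Claude

*Autonomous unpublished manuscript*

This paper studies the mean-variance frontier of a long-short investor who must keep a stated amount invested and may not be long and short in the same security. Such mandates violate Property P of Jacobs, Levy, and Markowitz, and the problem is not convex. We show that convex "modified" covariance matrices can nevertheless approximate it. Consider market-neutral portfolios with any covariance matrix, any homogeneous linear equations on net positions, a common short rebate, and no limits on individual positions. Every point of their frontier can be approximated to a factor arbitrarily close to $\pi/2$ in variance, with the return requirement and all constraints met exactly. Achieving any smaller constant is NP-hard. A single modified matrix, independent of expected returns, gives the whole frontier within $6\pi/11<1.72$. For 130/30 portfolios with arbitrary covariances, no constant factor is attainable in polynomial time under the exponential time hypothesis. For factor and scenario models with few aggregate constraints, including 130/30 mandates, we give a bound that tends to one as the number of securities of comparable idiosyncratic risk grows.

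*Subject classifications:* finance, portfolio: exact leverage constraints; programming, quadratic: approximation.

## 1. Introduction

This paper concerns mandates that prescribe how much is to be held long and short. A market-neutral fund may have to be 100% long and 100% short. A 130/30 fund may have to be 130% long and 30% short. An optimizer with separate long and short variables can meet such a requirement by buying and shorting the same security. This *boxed* position has no risk, and it defeats the purpose of the mandate.

Jacobs, Levy, and Markowitz (2005), hereafter JLM, call a portfolio *trim* if it has no boxed positions. Their *Property P* says that a boxed position can always be removed without loss of feasibility or expected return (see also Jacobs et al. 2006). Their *modified model* treats the idiosyncratic returns on the long and short sides of a security as uncorrelated. It gives the true variance of trim portfolios and overstates that of the others. Under Property P it produces the correct frontier.

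JLM show by example that, without Property P, the modified model can miss a boxed portfolio of zero variance. An investor who is meant to be fully invested does not want that portfolio, and for this investor the error points in the right direction. We therefore ask: *when Property P fails, how close can a modified model come to the frontier of trim portfolios?*

Our principal result answers this question for market-neutral portfolios with a common short rebate and no individual position limits. The worst-case ratio of variances is exactly $\pi/2$ if the modification is tuned to the required return. It is at most $6\pi/11$ for one modification fixed in advance. In the latter case, one run of the critical line algorithm (CLA) of Markowitz (1956) serves the whole frontier. Under the exponential time hypothesis, no constant guarantee survives if neutrality is replaced by a 130/30 mandate, or if a single security has a different rebate. A factor model restores a guarantee when the factors and constraints are few relative to the number of securities in each rebate class.

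Several ingredients come from earlier work. Upper bounds on gross exposure are convex and well understood (Fan et al. 2012, Schmelzer and Hastie 2026); our difficulty comes from the lower bound. With no return requirement, the neutral problem amounts to maximizing an $\ell_1$ norm over an ellipsoid. There the constant $\pi/2$ is classical (Grothendieck 1953, Rietz 1974), algorithmic (Nesterov 1998, McCoy and Tropp 2011), and NP-hard to improve (Briët et al. 2017). Those results cover only the minimum-variance end of the frontier, because their rounding does not preserve expected return. Our Lemma 2 shows that a return requirement can be added with no loss in the constant.

Choosing a diagonal modification by semidefinite programming is also a known device (Frangioni and Gentile 2007; Bai et al. 2014 for complementarity constraints). What we add are the guarantees. Our factor-model result uses the extreme-point argument behind bounds of Shapley-Folkman type (Aubin and Ekeland 1976, Udell and Boyd 2016; see Moehle et al. 2021 for separable nonconvex portfolio problems). That argument alone leaves a few positions boxed, and we remove those as well.

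Section 2 states the problem, and §3 describes the modified models. Section 4 proves the rounding lemma. Section 5 solves the neutral model, and §6 shows the limits of that solution. Section 7 treats factor and scenario models. Section 8 gives an example, and §9 reviews the results.

## 2. The Trim Mean-Variance Problem

A portfolio is $X=(x,y,z)$. The vectors $x,y\ge0$ are long and short positions in $n$ risky securities, and $z$ collects zero-variance variables such as cash and borrowing. Write

$$w=x-y,\qquad s=x+y,\qquad H=\mathbf 1's \tag{1}$$

for the net positions, gross positions, and gross exposure. Expected return and variance are

$$E(X)=\mu'w+r_c\sum_i h_iy_i+\nu'z,\qquad V(X)=w'Cw. \tag{2}$$

Here $\mu$ and $C$ are the means and covariance matrix of the securities, $r_c$ is the return on cash, $h_i$ is the rebate fraction, and $\nu$ gives the returns on $z$. The portfolio is trim if $x_iy_i=0$ for all $i$, or equivalently if $\|w\|_1=H$. The risky part of a trim portfolio is determined by $w$.

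We assume that the feasible portfolios form a nonempty bounded polyhedron. A level $E$ is *attainable* if $E(X)\ge E$ for some feasible $X$. The *trim frontier* is

$$F(E)=\min\{V(X):X\text{ feasible and trim},\ E(X)\ge E\}. \tag{3}$$

**Neutral Models.** We call the model *neutral* if all $h_i$ are equal and the constraints are

$$x,y\ge 0,\qquad w\in L,\qquad (H,z)\in\mathcal Z, \tag{4}$$

where $L\ne\{0\}$ is a linear subspace of $\{w:\mathbf 1'w=0\}$ and $\mathcal Z$ is a polytope. The subspace may impose any number of beta, sector, or factor neutrality conditions. Because $\mathbf 1'x=\mathbf 1'y=H/2$, the polytope can express Reg T, a budget equation, a cap on cash, or an exact leverage target. In a neutral model, $E(X)$ is $\mu'w$ plus a function of $(H,z)$.

We make two harmless assumptions about neutral models. First, no coordinate $w_i$ vanishes on all of $L$. No feasible trim portfolio could hold such a security, so it may be deleted.

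Second, $C$ is positive definite on $L$. Otherwise there is a nonzero $u\in L$ with $Cu=0$ and $\mu'u\ge0$. For any feasible $X$, some $\tau\ge0$ then gives $\|w+\tau u\|_1=H$. This yields a feasible trim portfolio with the same variance and no less expected return, so the trim frontier is the ordinary one.

## 3. Modified Models of Covariance

For $d\in\mathbb R^n$ and $D=\operatorname{diag}(d)$, let

$$V^d(X)=V(X)+4\sum_i d_ix_iy_i=w'(C-D)w+s'Ds. \tag{5}$$

This equals $V(X)$ whenever $X$ is trim. We call $d$ *admissible* if $d\ge0$ and $C-D$ is positive semidefinite on $L$. (For models that are not neutral, take $L=\mathbb R^n$.) Then $V^d$ is convex on the feasible set, and the CLA traces out the modified frontier[1]

$$F^d(E)=\min\{V^d(X):X\text{ feasible},\ E(X)\ge E\}. \tag{6}$$

Because this minimum includes the trim portfolios,

$$F^d(E)\le F(E). \tag{7}$$

In a factor or scenario model,

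$$C=BQB'+\operatorname{diag}(V_1,\dots,V_n), \tag{8}$$

where $B$ is $n\times K$, $Q$ is positive semidefinite, and $V_i>0$. The original model is $d=0$, in which the long and short idiosyncratic returns have correlation $-1$. The JLM modified model is $d_i=V_i/2$, with correlation $0$. The choice $d_i=V_i$ is also admissible, and makes the correlation $+1$.

## 4. Rounding with a Return Requirement

To reverse (7) up to a constant, we must turn an untrim portfolio into a trim one. We do so by adding normal noise to it. Let $Z$ be standard normal and $c=\mathbb E|Z|=\sqrt{2/\pi}$.

**Lemma 1.** *Let $a,b>0$, with $(a^2,b^2)$ equal to $(1,1)$ or $(0.9,1.1)$. For all real $g$ and all $\sigma\ge0$,*

$$\mathbb E|ag+b\sigma Z|\ge c\sqrt{g^2+\sigma^2}. \tag{9}$$

**Proof.** The case $\sigma=0$ holds because $a\ge c$. Otherwise let $r=a|g|/(b\sigma)$, $q=r^2$, and $\varphi(r)=\mathbb E|r+Z|/c$. Inequality (9) says that $\varphi(r)^2\ge 1/b^2+q/a^2$. We must therefore show

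$$\varphi(r)^2\ge\max\{1+q,\ \tfrac{10}{11}+\tfrac{10}{9}q\}. \tag{10}$$

Jensen's inequality gives $\varphi(r)^2\ge\pi q/2$, which implies (10) for $q\ge2$. Now let $q\le2$. We have $\varphi(0)=1$, $\varphi'(0)=0$, and $\varphi''(r)=e^{-r^2/2}\ge1-r^2/2$. Hence $\varphi(r)\ge1+q/2-q^2/24>0$, and

$$\varphi(r)^2\ge1+q+q^2/6-q^3/24\ge1+q+q^2/12.$$

This implies (10), because $q^2/12-q/9+1/11$ has negative discriminant. □

**Lemma 2.** *Let $C$ be positive definite on a subspace $L$, and let $W$ be positive semidefinite with range in $L$. For every $\mu$ there is a $v\in L$ with*

$$v'Cv\le\frac\pi2\operatorname{tr}(CW),\qquad \|v\|_1\ge\sum_i\sqrt{W_{ii}},\qquad \mu'v\ge\sqrt{\mu'W\mu}. \tag{11}$$

The first two inequalities, taken alone, are the classical $\pi/2$ theorem.

**Proof.** We may assume $W\neq0$ and scale so that $\operatorname{tr}(CW)=1$. Put $S=\sum_i\sqrt{W_{ii}}$. Give $L$ the inner product $\langle u,v\rangle=u'Cv$, with norm $\|\cdot\|_C$. Choose a unit vector $e\in L$ and a number $\ell\ge0$ such that $\mu'v=\ell\langle e,v\rangle$ on $L$. Let $t=(e'CWCe)^{1/2}$, so that $\sqrt{\mu'W\mu}=\ell t$. The set

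$$\mathcal K=\{v\in L:\|v\|_C^2\le\pi/2,\ |\langle e,v\rangle|\ge t\}$$

is symmetric about zero. It therefore suffices to show that $N=\max_{v\in\mathcal K}\|v\|_1$ is at least $S$.

Put $g=WCe/t$, with $g=0$ if $t=0$, and put $\Omega=W-gg'$. The Cauchy-Schwarz inequality shows that $\Omega$ is positive semidefinite. Also $\Omega Ce=0$ and $\langle e,g\rangle=t$, so $t\le\|g\|_C\le1$. In particular, $\mathcal K$ is nonempty. Let $u$ be normal with mean zero and covariance $\Omega$. Let $\xi=ag+bu$, where $(a,b)$ is one of the pairs in Lemma 1. Then $\langle e,\xi\rangle=at$ with probability one. By Lemma 1, and because $a\le b$,

$$\mathbb E\|\xi\|_1\ge cS,\qquad \mathbb E\|\xi\|_C^2\le R:=a^2t^2+b^2(1-t^2). \tag{12}$$

Let $\xi_\perp$ be the component of $\xi$ orthogonal to $e$. Define

$$\rho=\sqrt{\pi/2-t^2},\qquad \Phi(\xi)=\max\{c\|\xi\|_C,\ \|\xi_\perp\|_C/\rho\}.$$

For $\xi\ne0$, consider $\zeta=\xi/\Phi(\xi)$. If $|\langle e,\zeta\rangle|\ge t$, then $\zeta\in\mathcal K$. If not, $\zeta$ lies between the two points $\zeta_\perp\pm te$, both of which are in $\mathcal K$. By convexity of the $\ell_1$ norm,

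$$\|\xi\|_1\le N\,\Phi(\xi). \tag{13}$$

In view of (12), it remains to choose $(a,b)$ so that $\mathbb E\Phi(\xi)\le c$.

For any $\kappa$ with $0<\kappa\le a\rho$, we claim that

$$\Phi(\xi)\le c\,\frac{\kappa^2+\|\xi\|_C^2}{2\kappa}. \tag{14}$$

For the first term of $\Phi$, this is the arithmetic-geometric mean inequality. For the second term, the same inequality gives

$$\frac{\kappa^2+a^2t^2+\|\xi_\perp\|_C^2}{2\kappa}\ge\|\xi_\perp\|_C\sqrt{1+\frac{a^2t^2}{\kappa^2}}\ge\|\xi_\perp\|_C\sqrt{1+\frac{t^2}{\rho^2}}=\frac{\|\xi_\perp\|_C}{c\rho}.$$

By (12) and (14), it is enough to arrange $\kappa^2+R\le2\kappa$.

If $\rho\ge1$, take $a=b=\kappa=1$. If $\rho<1$, take $a^2=0.9$, $b^2=1.1$, and $\kappa=a\rho$. Because $\rho^2\ge\pi/2-1$, we have $0.7\le\kappa\le0.95$. Moreover,

$$\kappa^2+R-2\kappa=\tfrac{11}{9}\kappa^2-2\kappa+1.1-\tfrac{\pi}{10}.$$

This convex function is below $-0.01$ at both $0.7$ and $0.95$, and so is negative between them. □

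**Finding the Vector.** Fix $0<\varepsilon<1$ and let $\Delta=\|\xi\|_1-(1-\varepsilon)S\Phi(\xi)$. Then $\mathbb E\Delta\ge\varepsilon cS$ and $\Delta\le\|\xi\|_1$. Minkowski's inequality gives $\mathbb E\|\xi\|_1^2\le1.1S^2$. By Cauchy-Schwarz,

$$\Pr(\Delta>0)\ge\varepsilon^2c^2/1.1>\varepsilon^2/2.$$

When $\Delta>0$, one of the at most two points of $\mathcal K$ constructed from $\xi$ has $\ell_1$ norm above $(1-\varepsilon)S$. Choose its sign and divide it by $1-\varepsilon$. The result satisfies (11), with $\pi/2$ replaced by $(\pi/2)(1-\varepsilon)^{-2}$.

## 5. Solution to the Neutral Model

The next lemma takes the place of Property P. We write $W\succeq W_0$ if $W-W_0$ is positive semidefinite.

**Lemma 3.** *Let $X$ be feasible in a neutral model. Suppose that $W\succeq ww'$ has range in $L$ and that $\sum_i\sqrt{W_{ii}}\ge H$. Then some feasible trim $Y$ has $E(Y)\ge E(X)$ and $V(Y)\le(\pi/2)\operatorname{tr}(CW)$.*

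**Proof.** Take $v$ from Lemma 2. Then $\mu'v\ge\mu'w$ and $\|w\|_1\le H\le\|v\|_1$. Some point on the segment from $w$ to $v$ has $\ell_1$ norm exactly $H$. Let $Y$ be the trim portfolio with those net positions and the same $z$ as $X$. It satisfies (4), and $E(Y)\ge E(X)$. The variance bound holds at both ends of the segment, because $w'Cw\le\operatorname{tr}(CW)$. By convexity it holds at $Y$. □

**Theorem 1.** *In a neutral model, for each attainable $E$ there is an admissible $d$ such that*

$$F^d(E)\le F(E)\le\frac\pi2F^d(E). \tag{15}$$

*For $0<\varepsilon<1$, one can find a feasible trim portfolio with expected return at least $E$ and variance at most $(\pi/2)(1-\varepsilon)^{-2}F(E)$. This takes one semidefinite program and, on average, at most $2/\varepsilon^2$ normal samples.*[2]

**Proof.** The admissible $d$ form a closed convex set. It is bounded, because $d_i\le u'Cu/u_i^2$ for any $u\in L$ with $u_i\ne0$. The function $V^d(X)$ is affine in $d$, and convex on the compact set of feasible $X$ with $E(X)\ge E$. It therefore has a saddle point $(X,d)$. There $V^d(X)=F^d(E)$, and $d$ maximizes $\sum_id_i(s_i^2-w_i^2)$ over admissible vectors.

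This maximization is a semidefinite program, and small positive $d$ are strictly feasible for it. Its value thus equals the attained minimum of its dual,

$$\min\{\operatorname{tr}(C\Omega):\Omega\succeq0,\ \operatorname{range}\Omega\subseteq L,\ \Omega_{ii}\ge s_i^2-w_i^2\ \text{for all }i\}.$$

For a minimizer $\Omega$, the matrix $W=ww'+\Omega$ has $W_{ii}\ge s_i^2$ and $\operatorname{tr}(CW)=F^d(E)$. Lemma 3 and (7) give (15).

For the computation, minimize $\operatorname{tr}(CW)$ over pairs $(X,W)$ with $X$ feasible, $E(X)\ge E$, $W\succeq ww'$, $\operatorname{range}W\subseteq L$, and $W_{ii}\ge s_i^2$. We have just seen that this semidefinite program has value at most $F(E)$. Apply the sampling procedure of §4 to its solution, and finish as in Lemma 3. □

**One Model for the Whole Frontier.** In Theorem 1, $d$ varies with $E$ and $\mu$. The JLM modification depends on the risk model alone, which is why one run of the CLA suffices. We can recover this feature at small cost. Let $d^*$ minimize

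$$T(d)=\sum_i1/d_i \tag{16}$$

over positive admissible $d$. The minimum exists because the admissible set is compact and contains positive vectors. The vector $d^*$ depends only on $C$ and $L$. To analyze it we need a scalar inequality.

**Lemma 4.** *Let $f\ge0$ be a random variable with finitely many values. There is a $\beta\in[0,1]$ such that*

$$\mathbb E\sqrt{f^2+\beta^2}=\mathbb E\max(f,1),\qquad \mathbb E(f^2+\beta^2)\le\tfrac{12}{11}\,\mathbb E\max(f,1)^2. \tag{17}$$

**Proof.** By continuity, some $\beta\in[0,1]$ satisfies the equation. The inequality is clear if $\beta=0$. It is also clear if $\beta=1$, because the equation then forces $f=0$. Otherwise let $k=1/11$ and $\lambda=(1+k-\beta^2)/(1-\beta)$. Write $r=\sqrt{f^2+\beta^2}$ and $q=\max(f,1)$. It suffices to prove

$$r^2-(1+k)q^2\le\lambda(r-q) \tag{18}$$

for each value of $f$, since the right side has mean zero.

Suppose $f\ge1$ and put $u=(r+f)/\beta$. Then (18) is equivalent to

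$$(1-kf^2/\beta^2)\,u\le\lambda/\beta.$$

Because $f/\beta=(u-1/u)/2$, we have $f^2/\beta^2\ge(u^2-2)/4$. The left side is thus at most $(46u-u^3)/44$, which is below $2.75$ for all $u>0$. The right side satisfies

$$\frac\lambda\beta=1+\frac{1+k}{\beta}+\frac{k}{1-\beta}\ge1+\big(\sqrt{1+k}+\sqrt k\big)^2>2.8.$$

For $0\le f\le1$, the left side of (18) minus the right side is a convex function of $r$. It is zero at $f=0$, by the choice of $\lambda$. It is nonpositive at $f=1$, by the case just treated. □

**Theorem 2.** *In a neutral model, for every feasible $X$ there is a feasible trim $Y$ with $E(Y)\ge E(X)$ and $V(Y)\le(6\pi/11)V^{d^*}(X)$. Consequently, for every $\mu$ and every attainable $E$,*

$$F^{d^*}(E)\le F(E)\le\frac{6\pi}{11}F^{d^*}(E). \tag{19}$$

**Proof.** Write $d=d^*$ and $T=T(d^*)$. Problem (16) is convex and strictly feasible. Its Kuhn-Tucker conditions give a multiplier $\Omega\succeq0$, with range in $L$, such that $\Omega_{ii}=1/d_i^2$ and $\operatorname{tr}((C-D)\Omega)=0$. Hence $\operatorname{tr}(C\Omega)=T$.

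If $X$ is trim, take $Y=X$. Otherwise $H>\|w\|_1$, and we may choose $\theta>0$ so that the numbers $\bar s_i=\max(|w_i|,\theta/d_i)$ sum to $H$. For each $i$ we have $d_i(s_i^2-\bar s_i^2)\ge2\theta(s_i-\bar s_i)$. Summing gives $\bar s'D\bar s\le s'Ds$.

Let $f$ take the value $d_i|w_i|/\theta$ with probability $1/(Td_i)$. Take $\beta$ from Lemma 4 and put $W=ww'+\beta^2\theta^2\Omega$. Then

$$\sum_i\sqrt{W_{ii}}=\theta T\,\mathbb E\sqrt{f^2+\beta^2}=\theta T\,\mathbb E\max(f,1)=H.$$

Because $w'(C-D)w\ge0$, we also have

$$\begin{aligned}\operatorname{tr}(CW)&=w'(C-D)w+\theta^2T\,\mathbb E(f^2+\beta^2)\\&\le w'(C-D)w+\tfrac{12}{11}\,\bar s'D\bar s\le\tfrac{12}{11}V^d(X).\end{aligned}$$

Lemma 3 supplies $Y$, and (19) follows with (7). □

Thus the analyst solves (16) once for the given $C$ and $L$, and runs the CLA for each set of forecasts. Any portfolio on the resulting frontier can then be trimmed by sampling, at the extra factor $(1-\varepsilon)^{-2}$.

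## 6. Limits of Approximation

We use three published results. For a nonzero positive semidefinite $P$, let $\mathrm{OPT}(P)$ be the maximum of $\sigma'P\sigma$ over vectors of signs. Let $\mathrm{SDP}(P)$ be the maximum of $\operatorname{tr}(PU)$ over $U\succeq0$ with unit diagonal.

(A) The supremum of $\mathrm{SDP}(P)/\mathrm{OPT}(P)$ is $\pi/2$ (Grothendieck 1953, Rietz 1974).

(B) It is NP-hard to approximate $\mathrm{OPT}(P)$ within any constant factor below $\pi/2$ (Briët et al. 2017, Theorem 1.3, stated there for $\sqrt{\mathrm{OPT}(P)}$).

(C) The exponential time hypothesis (ETH) asserts that 3-SAT requires exponential time. Under ETH, for each $0<\alpha<1/2$, no polynomial-time algorithm approximates $\|\Gamma\|_{2\to4}=\max_{\|q\|_2\le1}\|\Gamma q\|_4$ for $m\times m$ matrices within a factor $\exp((\log m)^\alpha)$ (Barak et al. 2012, Theorem 2.5).

Both reductions below use one construction. Let $M\succeq0$ have null space spanned by $\mathbf 1$, let $\mathbf 1'w^\circ=1$, and let $\gamma>0$. Define the positive definite matrix

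$$C=(M+\gamma\,w^\circ w^{\circ\prime})^{-1}. \tag{20}$$

Then $Cw^\circ=\mathbf 1/\gamma$. If $\mathbf 1'u=0$, then $Cu=M^+u-(w^{\circ\prime}M^+u)\mathbf 1$, where $M^+$ is the pseudoinverse. The net position $\tau w^\circ+u$ therefore has variance

$$\tau^2/\gamma+u'M^+u. \tag{21}$$

The $\ell_1$ norm of a vector is its largest inner product with a vector of signs $\sigma$. For $H>\|\tau w^\circ\|_1$, minimizing over each of the resulting half-spaces gives

$$\min\{u'M^+u:\mathbf 1'u=0,\ \|\tau w^\circ+u\|_1\ge H\}=\left[\max_\sigma\frac{\sigma'M\sigma}{(H-\tau\sigma'w^\circ)^2}\right]^{-1}. \tag{22}$$

At a minimizer the norm equals $H$, since otherwise $u$ could be shrunk. Below, $\Pi=I-\mathbf 1\mathbf 1'/n$.

**Theorem 3.** *Fix $1\le\rho<\pi/2$. Consider neutral models with $C$ positive definite, $L=\{w:\mathbf 1'w=0\}$, $H=1$, and all expected returns and rebates zero. In some such model, $F(0)>\rho F^d(0)$ for every admissible $d$. It is also NP-hard to approximate $F(0)$ within the factor $\rho$.*

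**Proof.** Given an $m\times m$ matrix $P$ and $\varepsilon>0$, take $n=2m$ and

$$M=\begin{bmatrix}P&-P\\-P&P\end{bmatrix}+\frac{\varepsilon\operatorname{tr}P}{n}\,\Pi .$$

Define $C$ by (20), with $w^\circ=\mathbf 1/n$ and $\gamma=1$. A convex quadratic is maximized over a cube at a vertex. Hence both terms of $\sigma'M\sigma$ are maximized by a vector of the form $(\sigma_1,-\sigma_1)$. Equations (21) and (22), with $\tau=0$, give

$$1/F(0)=4\,\mathrm{OPT}(P)+\varepsilon\operatorname{tr}P.$$

Averaging over signs shows that $\operatorname{tr}P\le\mathrm{OPT}(P)$. Hardness now follows from (B), with $\varepsilon$ small.

Let $d$ be admissible. Portfolios with $w=0$ show that $F^d(0)=0$ if some $d_i=0$, and that $F^d(0)\le1/T(d)$ otherwise. In the latter case, admissibility gives $M^{1/2}DM^{1/2}\preceq I$, and therefore $M\preceq D^{-1}$. Take the trace of both sides against $\left[\begin{smallmatrix}U&-U\\-U&U\end{smallmatrix}\right]$, where $U$ attains $\mathrm{SDP}(P)$. This gives $T(d)\ge4\,\mathrm{SDP}(P)$. The first assertion follows from (A). □

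**Theorem 4.** *Assume ETH and fix $0<\alpha<1/2$. No deterministic polynomial-time algorithm approximates either of the following, for arbitrary positive definite $C$, within a constant factor or even within $\exp((\log n)^\alpha)$:*

(a) *the least variance of a trim portfolio with $\mathbf 1'x=1.3$ and $\mathbf 1'y=0.3$;*

(b) *$F(E)$ under the constraints $\mathbf 1'x=\mathbf 1'y=1.3$, when one security has a different rebate from the others.*

**Proof.** Let $\Gamma\ne0$ be an $m\times m$ matrix, scaled to have integer entries. For $k=1,\dots,m$, let $t_k$ be the maximum, over $\|q\|_2\le1$, of the sum of the $k$ largest $|(\Gamma q)_i|$. Then $t_k\ge1$. Put $t^*=\max_kk^{-3/4}t_k$. Hölder's inequality gives $t^*\le\|\Gamma\|_{2\to4}$. Conversely, the $k$th largest $|(\Gamma q)_i|$ is at most $t_k/k\le t^*k^{-1/4}$. Thus

$$t^*\le\|\Gamma\|_{2\to4}\le(1+\log m)^{1/4}\,t^*. \tag{23}$$

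For each $k$ we construct problems of types (a) and (b), with at most $2m+3$ securities, whose values lie between $0.8k^2/t_k^2$ and $6k^2/t_k^2$. The theorem then follows from (23) and (C), the latter applied with an exponent between $\alpha$ and $1/2$.

(a) Let $n=2m+2$, $\eta=0.3/m$, and $b=0.3-k\eta\ge0$. Put

$$w^\circ=(\eta,\dots,\eta,\ 0.4+b,\ -b)',\qquad \Lambda'=\eta\,[\,\Gamma',\,-\Gamma',\,0,\,0\,],\qquad M=\Lambda\Lambda'+\frac{\eta^2}{n}\Pi .$$

Then $\mathbf 1'w^\circ=1$ and $\|w^\circ\|_1=1.6-2k\eta$. Define $C$ by (20), with $\gamma=\sum_{ij}\Gamma_{ij}^2\ge t_k^2/k^2$. By (21) and (22), the least trim variance is $1/\gamma+1/\psi$, where

$$\psi=\max_\sigma\frac{\sigma'M\sigma}{(1.6-\sigma'w^\circ)^2}.$$

For any $\sigma$ we have $\Lambda'\sigma=2\eta\Gamma'a$, where $a_i=(\sigma_i-\sigma_{m+i})/2\in\{-1,0,1\}$. Suppose $a$ has $j$ nonzero entries. Among the $\sigma$ that give this $a$, the least value of $1.6-\sigma'w^\circ$ is $2\eta(k+j)$. Among such $a$, the largest value of $\|\Gamma'a\|_2$ is $t_j$. Since $t_j\le t_k\max(1,j/k)$,

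$$\frac{t_k}{2k}\le\max_\sigma\frac{\|\Lambda'\sigma\|_2}{1.6-\sigma'w^\circ}=\max_j\frac{t_j}{k+j}\le\frac{t_k}{k}.$$

The term in $\Pi$ adds at most $1/(4k^2)$ to $\psi$. Hence $t_k^2/(4k^2)\le\psi\le5t_k^2/(4k^2)$, and

$$0.8\,k^2/t_k^2\le1/\psi\le2/\gamma+1/\psi\le6k^2/t_k^2. \tag{24}$$

The value $1/\gamma+1/\psi$ is thus in the required range.

(b) Add a security $0$, uncorrelated with the others and having variance $1/\gamma$. Let $r_c>0$, $h_0=0$, and $\mu_0=-r_c/4$. Give all other securities $h_i=1/2$ and $\mu_i=0$. A feasible trim portfolio then has expected return $r_c(0.65-|w_0|/4)$. The requirement $E=0.4r_c$ therefore says that $|w_0|\le1$.

Write $w_0=-\tau$, and write the other net positions as $\tau w^\circ+u$ with $\mathbf 1'u=0$. The variance is $2\tau^2/\gamma+u'M^+u$, and $\|\tau w^\circ+u\|_1=2.6-|\tau|\ge1.6$. By convexity in $\tau$, at least one of $\|w^\circ\pm u\|_1$ is $1.6$ or more. Thus (22) gives $F(E)\ge1/\psi$. Taking $\tau=1$ gives $F(E)\le2/\gamma+1/\psi$. Now apply (24). □

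## 7. Solution for Factor and Scenario Models

The matrices in §6 need not have few factors. We now assume (8). Exact solution remains NP-hard even with $K=0$. Indeed, under $\mathbf 1'x=\mathbf 1'y=1$, the least trim variance is the minimum of $1/T_++1/T_-$, where $T_+$ and $T_-$ are the sums in a two-way split of the numbers $1/V_i$. This contains the partition problem. Close approximation is possible, however, and it does not require neutrality.

Divide the securities into one or more classes, such as sectors or rebate tiers, with $h_i$ constant in each class. Let $H_j$ be the gross exposure of class $j$. We call the constraints *aggregate* if, apart from $x,y\ge0$, they involve only $Aw$, the $H_j$, and $z$, for some matrix $A$. We include the row $(\mu_i-r_ch_i/2)_i$ in $A$, so that expected return depends on the same quantities.

Let $p$ be the rank of the matrix formed by stacking $A$ and $B'$. Let $T_j$ be the sum of $1/V_i$ over class $j$, and let $U_j$ be the sum of its $p$ largest terms. Put $\omega=\max_jU_j/T_j$.

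**Theorem 5.** *Assume (8), aggregate constraints, and more than $p$ securities in each class. Let $d_i=V_i$. For every feasible $X$ there is a feasible trim $Y$ with the same expected return and factor exposures, and with $V(Y)\le V^d(X)/(1-\omega)$. Hence, for every attainable $E$,*

$$F^d(E)\le F(E)\le\frac{F^d(E)}{1-\omega}. \tag{25}$$

*Upper bounds on individual long and short positions may be added, provided that those on security $i$ of class $j$ are at least $H_j/(V_i(T_j-U_j))$ for all feasible $H_j$.*

**Proof.** We treat one class at a time. Drop the subscript $j$, and restrict vectors, sums, and the columns of $A$ and $B'$ to the class. If $H=\|w\|_1$, leave the class unchanged. Otherwise put $\bar s_i=\max(|w_i|,\theta/V_i)$. The continuous function $\sum_i\bar s_i-\theta U$ is below $H$ at $\theta=0$, and is at least $\theta(T-U)$. We may thus choose $\theta$ with

$$0<\theta\le\frac{H}{T-U},\qquad \sum_i\bar s_i=H+\theta U. \tag{26}$$

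Let $I=\{i:|w_i|\le\theta/V_i\}$. Consider the polytope of vectors $v$ such that

$$Av=Aw,\quad B'v=B'w,\quad v_i=w_i\ \ (i\notin I),\quad |v_i|\le\theta/V_i\ \ (i\in I). \tag{27}$$

It contains $w$. At a vertex, at most $p$ of the coordinates in $I$ lie strictly between their bounds. A vertex therefore has $\ell_1$ norm at least $\sum_i\bar s_i-\theta U=H$. Some $v$ on the segment from $w$ to that vertex has $\|v\|_1=H$. Let $Y$ hold the trim positions given by $v$, with $z$ unchanged. This preserves the aggregate constraints, expected return, and factor exposures. By (26) and (27), it also preserves the stated position limits.

For $i\in I$ we have $V_i(\bar s_i^2-v_i^2)\ge\theta(\bar s_i-|v_i|)$. For other $i$, both sides vanish. Summing gives

$$\sum_iV_iv_i^2\le\sum_iV_i\bar s_i^2-\theta^2U. \tag{28}$$

Next, for every $i$,

$$V_i(s_i^2-\bar s_i^2)\ge2\theta(s_i-\bar s_i)+V_i(s_i-\bar s_i)^2.$$

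This is an identity on $I$. Off $I$, it holds because $V_i\bar s_i\ge\theta$ and $s_i\ge\bar s_i$. Sum over $i$, and use $\sum_i(s_i-\bar s_i)=-\theta U$ and Cauchy-Schwarz, to get

$$\sum_iV_i\bar s_i^2\le\sum_iV_is_i^2+2\theta^2U-\theta^2U^2/T. \tag{29}$$

From (26), (28), (29), and $H^2/T\le\sum_iV_is_i^2$, we obtain

$$\sum_iV_iv_i^2\le\sum_iV_is_i^2+\frac{H^2U}{T(T-U)}\le\frac{T}{T-U}\sum_iV_is_i^2.$$

Add these inequalities over the classes, together with the unchanged factor variance. □

The constant in (25) cannot be lowered for this choice of $d$. Take $K=0$, one class, fixed $H$, and zero returns and rebates. Let $A$ force $w_i=0$ for the $p$ securities with smallest $V_i$. Then $F^d(0)=H^2/T$ and $F(0)=H^2/(T-U)$.

For a 130/30 mandate with a common rebate, $p\le K+2$. With 500 securities of equal idiosyncratic variance and ten factors, the ratio in (25) is below $1.025$.

Because $V^d\le2V^{d/2}$, the theorem also covers the JLM modified model. Under its hypotheses, the output of an unchanged long-only factor program can be trimmed to within a factor $2/(1-\omega)$ of the trim frontier, whether or not Property P holds.

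## 8. Example

We use the three-security, one-factor data of JLM. The betas are $(0.8,1,1.25)$, the idiosyncratic variances are $(0.0768,0.12,0.1875)$, and the factor variance is $0.04$. Require $\mathbf 1'x=\mathbf 1'y=1$, so that $H=2$.

On $L=\{w:\mathbf 1'w=0\}$, the covariance matrix agrees with the diagonal matrix given by $d=(0.0804,0.118,0.192)$. The numbers $1/d_i$ are the side lengths of a triangle. The Gram matrix of its directed sides is a multiplier $\Omega$ as in the proof of Theorem 2, so $d=d^*$.

For any positive admissible $d$, the least modified variance is $4/T(d)$. The trim portfolio of least variance is approximately $\pm(-1,0.619,0.381)$. Table 1 compares the values.

**Table 1.** Least variance of a portfolio that is 100% long and 100% short.

| Model | $d_i$ | Least variance |
|---|---|---|
| Original | $0$ | 0.0000 |
| JLM modified | $V_i/2$ | 0.0749 |
| Theorem 5 | $V_i$ | 0.1499 |
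| Theorem 2 | $d_i^*$ | 0.1531 |
| Trim portfolios | not applicable | 0.1535 |

The original model meets the mandate entirely with boxed positions. The JLM model reports about half of the variance that a trim portfolio must bear. The model of Theorem 2 is within one quarter of one percent.

## 9. Summary

When a mandate fixes the amounts held long and short, Property P fails and the trim frontier is the solution of a nonconvex problem. Modified covariance matrices then give lower bounds that can be turned into feasible trim portfolios.

In neutral models, which have a common rebate and no individual position limits, the best modified model is within $\pi/2$ of the trim frontier at every attainable return. That constant is exact, and improving it is NP-hard. A single modification, chosen without knowledge of expected returns, achieves $6\pi/11$. The best constant for a single modification lies between these two numbers, and we have not determined it.

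With arbitrary covariances, a 130/30 mandate or one exceptional rebate rules out every constant factor under ETH. With a factor or scenario model and aggregate constraints, setting the correlation between long and short idiosyncratic returns to $+1$ gives the trim frontier within the factor $1/(1-\omega)$.

## Endnotes

1. If a program requires a matrix that is positive semidefinite everywhere, replace $w$ in the term $w'(C-D)w$ by its orthogonal projection on $L$. This changes nothing on the feasible set.

2. As is customary, we regard semidefinite programs as solvable in polynomial time to any required accuracy, and we do not track numerical precision. The inequalities between frontiers do not depend on this convention.

## References

Aubin, J.-P., I. Ekeland. 1976. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1** 225–245.

Bai, L., J. E. Mitchell, J.-S. Pang. 2014. Using quadratic convex reformulation to tighten the convex relaxation of a quadratic program with complementarity constraints. *Optim. Lett.* **8** 811–822.

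Barak, B., F. G. S. L. Brandão, A. W. Harrow, J. Kelner, D. Steurer, Y. Zhou. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. *Proc. 44th ACM Sympos. Theory Comput.* 307–326. Theorem numbering follows arXiv:1205.4484.

Briët, J., O. Regev, R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.* **13**(15) 1–24. Theorem numbering follows arXiv:1412.4413.

Fan, J., J. Zhang, K. Yu. 2012. Vast portfolio selection with gross-exposure constraints. *J. Amer. Statist. Assoc.* **107** 592–606.

Frangioni, A., C. Gentile. 2007. SDP diagonalizations and perspective cuts for a class of nonseparable MIQP. *Oper. Res. Lett.* **35** 181–185.

Grothendieck, A. 1953. Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* **8** 1–79.

Jacobs, B. I., K. N. Levy, H. M. Markowitz. 2005. Portfolio optimization with factors, scenarios, and realistic short positions. *Oper. Res.* **53** 586–599.

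Jacobs, B. I., K. N. Levy, H. M. Markowitz. 2006. Trimability and fast optimization of long-short portfolios. *Financial Analysts J.* **62**(2) 36–46.

Markowitz, H. M. 1956. The optimization of a quadratic function subject to linear constraints. *Naval Res. Logistics Quart.* **3** 111–133.

McCoy, M., J. A. Tropp. 2011. Two proposals for robust PCA using semidefinite programming. *Electronic J. Statist.* **5** 1123–1160.

Moehle, N., J. Gindi, S. Boyd, M. Kochenderfer. 2021. Portfolio construction as linearly constrained separable optimization. arXiv:2103.05455.

Nesterov, Y. 1998. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Software* **9** 141–160.

Rietz, R. E. 1974. A proof of the Grothendieck inequality. *Israel J. Math.* **19** 271–276.

Schmelzer, T., T. Hastie. 2026. The critical line algorithm and the constrained LASSO: One curve, two literatures. arXiv:2609.25704.

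Udell, M., S. Boyd. 2016. Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.* **64** 355–378.
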